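# On the Inherent Privacy of Hot Deck Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Survey agencies often fill in an incomplete record by copying values from a similar complete one, a method known as hot deck imputation. One donor may be copied into every row, so the general guarantee for an $\epsilon$-differentially private algorithm run on $n$ imputed rows is only $n\epsilon$. We ask whether the randomness of missingness can pay for the imputation it makes necessary. We show that it can, up to a critical value of $\epsilon$, with no change to the algorithm and no distributional assumption on the records. For the sequential hot deck, we compute the exact worst-case privacy loss. It is bounded in $n$ if and only if $\epsilon<\ln(1/q)$, where $q$ is the largest probability that a row is incomplete. For nearest-neighbor imputation, we prove a pure privacy guarantee independent of $n$ and optimal up to a constant factor. Its critical value, however, is exponentially small in the matching dimension $d$, although the number of recipients of a donor has the same exponential tail rate in every dimension. For the maximum norm, we determine this value to be $2^{-d}$ up to a factor $O(d)$.

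## 1 Introduction

Differential privacy (DP) limits how much the law of a released statistic can depend on one individual (Dwork et al., 2006). An algorithm is usually calibrated on the understanding that each individual occupies one row of its input. Imputation breaks this correspondence. A hot deck copies the answers of a respondent, the *donor*, into the rows of similar nonrespondents (Andridge and Little, 2010). If only one row is complete, its values fill the whole file, and an $\epsilon$-DP analysis protects that donor only at level $n\epsilon$.

This argument uses the worst pattern of missing values. Roburin, Pinot and Scornet (2026) recently proposed to count the random draw of that pattern as part of the mechanism, and showed that doing so amplifies privacy. Their algorithms are already private on incomplete data, and their imputations are data-independent. Their model suggests a different question: *can natural missingness give a pure DP guarantee, independent of $n$, to a pipeline that has no such guarantee on incomplete data?* It is not enough to observe that heavy donor reuse is unlikely. Pure DP constrains all outputs, including rare ones that point to an unusual pattern.

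### 1.1 Contributions

We assume that rows are masked independently, and that each is complete with probability at least $p=1-q$. The masks may otherwise depend arbitrarily on the values in their row.

**1. The exact privacy loss of the sequential hot deck.** In Section 3, we give a closed formula for the loss, maximized over sample sizes, datasets and $\epsilon$-DP algorithms. It is finite exactly when $\epsilon<\ln(1/q)$. When data are missing completely at random, it equals $(1+2q)\epsilon$ to first order. No imputation that reproduces unanimous answers has a larger critical value.

**2. Pure privacy for nearest-neighbor imputation.** In Section 4.1, we treat matching in any norm on $\mathbb R^d$. The guarantee depends on the strict kissing number $\kappa$ of the norm. For $\epsilon\le\min\{1,p/(50q\kappa)\}$ and data missing completely at random, the worst-case loss is $\epsilon+\Theta(q\kappa\epsilon)$.

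**3. A collapse that donor counts do not predict.** For nearest-neighbor imputation, the number $N$ of recipients of a donor has $\mathbb E e^{\epsilon N}$ bounded in $n$ whenever $\epsilon<\ln(1/q)$. In Section 4.2, we show that the privacy loss can nevertheless be linear in $n$ when $\epsilon$ is exponentially small in $d$. A single counting query with Laplace noise suffices.

### 1.2 Closely related work

Das et al. (2022) bound the cost of a general imputation by group privacy, which gives $n\epsilon$ in the worst case; see also Mohapatra et al. (2023). Das et al. avoid this cost by fitting an imputation model privately, but that approach does not cover hot decks (Drechsler and Bailie, 2024). Clifton et al. (2022) handle nearest-neighbor imputation by calibrating noise to a smooth sensitivity, and Koga et al. (2023) do so for a matching estimator. Hu et al. (2024) analyze non-private preprocessing, including mean imputation, for algorithms with an additional smoothness property. They either restrict the datasets or add a private test. These guarantees treat the incomplete dataset as given. Ours use the hidden random mask of Roburin et al. (2026), and in exchange cover every DP algorithm unchanged.

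Our work also relates to amplification by subsampling (Balle et al., 2018), and to its failure under complex survey designs (Bun et al., 2020). In the analysis of Roburin et al., one may fix the masks of all rows except the differing one. Here those other masks are the source of the guarantee.

We borrow several tools. Testing privacy against log-Lipschitz functions is the multiplicative Kantorovich viewpoint of Chatzikokolakis et al. (2014). Geometric bounds on the reuse of a neighbor go back to Stone (1977), and Abadie and Imbens (2006) bound its moments for matching estimators. We compare dependent and independent indicators as in Panconesi and Srinivasan (1997), and use a continuity argument of the kind familiar from the lace expansion (Slade, 2006). The new ingredients are a self-improving bound on the law of the mask *given the output*, and a construction showing where such a bound must fail.

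## 2 Differential privacy with donor imputation

**Preliminary notations.** Records belong to $\mathcal Z=\prod_{j=1}^J\mathcal Z_j$, where $0\in\mathcal Z_j\subseteq\mathbb R$. Two datasets of size $n$ are neighbors if they differ in at most one row. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(\mathbf u)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathbf u')\in O]+\delta$$
for all neighbors $\mathbf u,\mathbf u'$ and all events $O$. We take $\epsilon>0$, and write $\epsilon$-DP when $\delta=0$.

### 2.1 Missing data process

Given $\mathbf z\in\mathcal Z^n$, each row $i$ independently receives a mask $m_i\in\{0,1\}^J$, which indicates its missing features. The law of $m_i$ is a function of $z_i$. A row with no missing feature is a *donor*. We write $D$ for the set of donors, and $\pi(z)$ for the probability that a record $z$ is a donor.

**Assumption 2.1.** There are $p\in(0,1)$ and $\bar p\in[p,1]$ such that $p\le\pi(z)\le\bar p$ for all $z$. We set $q=1-p$.

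One can always take $\bar p=1$. In the terminology originating with Rubin (1976), the process may be missing completely at random (MCAR), at random (MAR), or not at random (MNAR). Under MCAR, we take $\bar p=p$.

### 2.2 Hot decks

A hot deck assigns a donor to each incomplete row, and copies the missing entries from it. If no donor is available, it imputes zeros. Rows are returned in their original order, together with their masks, so the downstream algorithm may use imputation flags.

- The **sequential hot deck** $I_{\rm seq}$ sorts the rows by a real key, computed from features that are never missing. Ties are broken by index. Each incomplete row uses the last donor that precedes it.
- The **nearest-neighbor hot deck** $I_{\rm nn}$ uses a norm on $\mathbb R^d$ and fixed maps $\phi_1,\dots,\phi_K:\mathcal Z\to\mathbb R^d$. Each possible incomplete mask is assigned a map that depends only on the features observed under that mask. A row $i$ assigned $\phi_k$ uses the donor $j$ minimizing $\|x_i^k-x_j^k\|$, where $x_i^k=\phi_k(z_i)+\zeta_i$.

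The jitters $\zeta_i$ only break ties. They are i.i.d., bounded, have a density, and are independent of everything else. They may be public and arbitrarily small. The sort keys and matching variables are private.

All our lower bounds hold in the **basic model**. There, $z=(x,y)\in\mathbb R^d\times\mathbb R$, only $y$ can be missing, $K=1$, and rows are matched on $x$. For $I_{\rm seq}$, we take $d=1$ and sort on $x$.

### 2.3 Privacy of the pipeline

For an imputation $I$ and an algorithm $\mathcal A$, we study the mechanism
$$\mathbf z\ \xrightarrow{\ \text{mask}\ }\ \tilde{\mathbf z}\ \xrightarrow{\ \text{impute}\ }\ I(\tilde{\mathbf z})\ \xrightarrow{\ \text{release}\ }\ \mathcal A(I(\tilde{\mathbf z})).\tag{1}$$

**Definition 2.2.** Let $L_n(I,\epsilon)$ be the smallest $\epsilon'$ such that (1) is $\epsilon'$-DP for every $\epsilon$-DP algorithm and every process satisfying Assumption 2.1 for which $I$ is defined. The *critical budget* of $I$ is
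$$\epsilon_c(I)=\sup\{\epsilon:\ \sup_nL_n(I,\epsilon)<\infty\},\qquad\text{with }\sup\emptyset=0.$$

The loss $L_n$ is nondecreasing in $\epsilon$, and group privacy gives $L_n\le n\epsilon$.

## 3 Exact privacy of the sequential hot deck

**Theorem 3.1.** *Grant Assumption 2.1. Let $\epsilon<\ln(1/q)$ and $R=p/(1-qe^\epsilon)$. For any $(\epsilon,\delta)$-DP algorithm, the pipeline (1) with $I_{\rm seq}$ is $(\epsilon',\delta')$-DP, where*
$$\epsilon'=\epsilon+\ln\frac{1-\bar p+\bar pR}{1-\bar p+\bar p/R},\qquad \delta'=\frac{e^{\epsilon'}-1}{e^\epsilon-1}\,\delta.$$
*In the basic model, $\sup_nL_n(I_{\rm seq},\epsilon)=\epsilon'$.*

The proofs for this section are in Appendix B.

### 3.1 Interpretation for MCAR

When $\bar p=p$, the formula gives $\epsilon'=(1+2q)\epsilon+O(\epsilon^2)$ for fixed $p$. The first-order factor stays below three however rare complete rows are. A donor serves about $q/p$ other rows, but an individual becomes a donor only with probability $p$, so amplification cancels the factor $1/p$.

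For example, suppose that 20% of rows are incomplete on average and that $\mathcal A$ is $1$-DP. The pipeline is then $1.9$-DP for every $n$.

### 3.2 Optimality of the critical budget

In the basic model, call an imputation *unanimous* if it imputes $v$ everywhere whenever all observed values of $y$ equal $v$, with $v=0$ when none is observed. Both hot decks are unanimous, and so are mean, median and $k$-nearest-neighbor imputation with this default.

**Proposition 3.2.** *Every unanimous imputation satisfies $L_n(I,\epsilon)\ge n\ln(qe^\epsilon)+\ln(p/q)$, already under MCAR.*

Hence $\epsilon_c(I_{\rm seq})=\ln(1/q)$, the largest value possible in this class. The loss at the critical budget is itself unbounded, by monotonicity and because $R\to\infty$.

## 4 Privacy of the nearest-neighbor hot deck

**Definition 4.1.** The *strict kissing number* $\kappa$ of a norm is the largest number of points $v_1,\dots,v_\kappa\in\mathbb R^d$ such that $\|v_i-v_j\|>\max\{\|v_i\|,\|v_j\|\}$ for all $i\ne j$.

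Such points remain more than $1$ apart after normalization, so comparing volumes gives $\kappa\le3^d$. Two opposite points give $\kappa\ge2$.

For the maximum norm, $\kappa=2^d$: each closed orthant contains at most one of the points, and the vertices of the cube qualify. For the Euclidean norm, the points are separated by angles larger than $60^\circ$. The bound of Kabatiansky and Levenshtein (1978) on the kissing number then gives $\kappa\le2^{(0.4015+o(1))d}$.

### 4.1 A guarantee independent of the sample size

**Theorem 4.2.** *Grant Assumption 2.1, and suppose that*
$$\xi:=\frac{\kappa q}{p}\,e^\epsilon\,(e^{K\epsilon}-1)\le\frac1{10}.$$
*For any $(\epsilon,\delta)$-DP algorithm, the pipeline (1) with $I_{\rm nn}$ is $(\epsilon',\delta')$-DP, where*
$$\epsilon'=\epsilon+4\bar p\,\xi,\qquad \delta'=\frac{e^{\epsilon'}-1}{e^\epsilon-1}\,\delta.$$

On $[0,1]$, we have $e^\epsilon(e^\epsilon-1)\le5\epsilon$. For $K=1$, the theorem therefore applies whenever $\epsilon\le\min\{1,p/(50q\kappa)\}$, and gives
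$$\epsilon'\le\Big(1+20\,\frac{\bar p\kappa q}{p}\Big)\epsilon.$$
Only the constant $20$ can be improved.

**Proposition 4.3.** *In the basic model, for every norm and every $\epsilon>0$,*
$$\sup_nL_n(I_{\rm nn},\epsilon)\ge\Big(1+\frac1{2e}\,\frac{\bar p\kappa q}{p}\Big)\epsilon.$$

### 4.2 The critical budget collapses with the dimension

Consider the basic model. Lemma C.1 shows that the number $N$ of recipients of a given donor satisfies
$$\mathbb Ee^{\epsilon N}\le\Big(\frac{p}{1-qe^\epsilon}\Big)^\kappa\qquad\text{for all }\epsilon<\ln(1/q),\tag{2}$$
on every dataset. Averaging the group privacy bound would thus suggest that $\epsilon_c=\ln(1/q)$ in every dimension. This is false.

**Theorem 4.4.** *Consider the basic model. Let $\beta=2$ for the maximum norm and $\beta=2/\sqrt3$ for the Euclidean norm. There is an absolute constant $C$ such that, for every $p\in(0,1)$ and all $d\ge d_0(p)$,*
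$$\liminf_{n\to\infty}\frac{L_n(I_{\rm nn},\epsilon)}n>0\qquad\text{whenever}\qquad\epsilon\ge C\,\frac pq\,d\,\beta^{-d}.$$
*The bound is witnessed by an MCAR process and a Laplace mechanism for one counting query.*

The explanation is that (2) describes the mask before the output is seen. If a row has many potential recipients, one output can give strong evidence that this row was incomplete. In our construction, it gives such evidence simultaneously for a constant fraction of the rows. Given that output, one individual has probably served linearly many of them.

Combining Theorems 4.2 and 4.4 with the bounds on $\kappa$ locates the critical budget.

**Corollary 4.5.** *In the basic model, for fixed $p$ and all large $d$,*
$$\frac{p}{50q}\,2^{-d}\le\epsilon_c(I_{\rm nn})\le C\,\frac pq\,d\,2^{-d}\qquad\text{for the maximum norm,}$$
$$2^{-0.402d}\le\epsilon_c(I_{\rm nn})\le2^{-0.207d}\qquad\text{for the Euclidean norm.}$$

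The restriction on $\epsilon$ in Theorem 4.2 is thus necessary up to a factor $O(\ln\kappa)$ for the maximum norm. In the Euclidean case, the two exponents are those of the classical upper and lower bounds on the kissing number (Kabatiansky and Levenshtein, 1978; Wyner, 1965). The proofs for this section are in Appendix C.

## 5 Limitations & future work

As in Roburin et al. (2026), we require independent masks that are unknown to the adversary. Several releases from one incomplete file share the same mask. Our theorems must then be applied once, to their total budget.

The collapse in Theorem 4.4 concerns pure DP. It uses rare outputs and records spread over many scales. Above the critical budget, an approximate guarantee still holds, at the price of a factor logarithmic in $1/\delta$ (Remark C.2).

We do not determine the Euclidean exponent, the exact critical budget in small dimensions, or whether the loss becomes linear immediately above $\epsilon_c(I_{\rm nn})$. Matching maps fitted non-privately on the same data are also outside our analysis.

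## A Tools & additional definitions

### A.1 Reduction to the effect of one donor

An *$\epsilon$-test* is a positive function $h$ of the imputed dataset such that $h(\mathbf u)\le e^\epsilon h(\mathbf u')$ for all neighbors. Changing $k$ rows changes it by a factor at most $e^{k\epsilon}$.

Fix a hot deck, a dataset, a row $a$, and an $\epsilon$-test $h$ that ignores row $a$. Let $Z_1$ be the expectation of $h(I(\tilde{\mathbf z}))$ when $a$ is forced to be a donor. Let $Z_0$ be the expectation when $a$ is barred from being one. In both cases, the other masks keep their usual law. Note that $Z_0$ does not depend on $z_a$.

**Lemma A.1.** *Let $H\ge1$, and suppose that $H^{-1}\le Z_1/Z_0\le H$ for all datasets, rows and tests as above. Define*
$$\Psi(H)=\epsilon+\ln\frac{1-\bar p+\bar pH}{1-\bar p+\bar p/H}.$$
*For any $(\epsilon,\delta)$-DP algorithm and any $\epsilon'\ge\Psi(H)$, the pipeline is $\big(\epsilon',\frac{e^{\epsilon'}-1}{e^\epsilon-1}\delta\big)$-DP. Moreover, $\Psi(H)\le\epsilon+2\bar p(H-1)$.*

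*Proof.* Let $\mathbf z,\mathbf z'$ differ in row $a$, and let $\mathbf U,\mathbf U'$ be their random imputed versions. Given an $\epsilon$-test $h$, let $h_-$ be its infimum over the content of row $a$. Then $h_-\le h\le e^\epsilon h_-$, and $h_-$ is an $\epsilon$-test that ignores row $a$. Let $Z_0,Z_1$ and $Z_0,Z_1'$ be its expectations for the two datasets. We obtain
$$\frac{\mathbb Eh(\mathbf U)}{\mathbb Eh(\mathbf U')}\le e^\epsilon\,\frac{(1-\pi(z_a))Z_0+\pi(z_a)Z_1}{(1-\pi(z_a'))Z_0+\pi(z_a')Z_1'}\le e^{\Psi(H)}.\tag{3}$$

For an event $O$, the function $h(\mathbf u)=\mathbb P[\mathcal A(\mathbf u)\in O]+\delta/(e^\epsilon-1)$ is either identically zero or an $\epsilon$-test. The first case is trivial. In the second, (3) rearranges to the claimed guarantee.

The last assertion follows from $1-\bar p+\bar pH\le e^{\bar p(H-1)}$ and $1-\bar p+\bar p/H\ge H^{-\bar p}\ge e^{-\bar p(H-1)}$. ∎

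### A.2 Lower bounds from counting queries

**Lemma A.2.** *Let $f$ count the rows that have a given property, and let $\mathbf U,\mathbf U'$ be the imputed versions of two neighbors. Then*
$$L_n(I,\epsilon)\ge\ln\frac{\mathbb Ee^{\epsilon f(\mathbf U)}}{\mathbb Ee^{\epsilon f(\mathbf U')}}.$$

*Proof.* The mechanism $\mathcal A=f+\mathrm{Lap}(1/\epsilon)$ is $\epsilon$-DP. Since $f\le n$, we have $\mathbb P[\mathcal A(\mathbf u)\ge n]=\frac12e^{-\epsilon n}e^{\epsilon f(\mathbf u)}$. Take expectations under $\mathbf U$ and $\mathbf U'$. ∎

In Appendix C, we place $r=\lceil q/p\rceil$ rows at each of several points, called *sites*. A site is *empty* if none of its rows is a donor. When $\pi=p$, this has probability $Q=q^r$. Since $r\ge\max\{1,q/p\}\ge1/(2p)$ and $q^{r-1}\ge q^{q/p}\ge e^{-1}$, we have
$$rQ\ge\frac q{2ep}.\tag{4}$$
We always dilate the finite set of sites enough that the jitter preserves every strict comparison of distances between sites.

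## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

**I) Forgetting the initial donor.** Fix $k$ rows in sorted order. Write $\mathbb E_v$ for the expectation when these rows are masked and imputed, with a record $v$ serving as donor until the first complete row. We show by induction on $k$ that every $\epsilon$-test $h$ of these rows satisfies
$$\mathbb E_vh\le R\,\mathbb E_{v'}h\qquad\text{for all }v,v'.\tag{5}$$
The case $k=0$ holds because $R\ge1$.

For $k\ge1$, let $F(u,c)$ be the expectation of $h$ when the first imputed row is $u$ and the remaining rows start with donor $c$. The induction hypothesis and the test property give
$$F(u,c)\le e^\epsilon R\,F(u',c')\qquad\text{for all }u,c,u',c'.\tag{6}$$
Let $\pi_1\ge p$ be the probability that the first row is complete. Then
$$\mathbb E_vh=\pi_1F_*+(1-\pi_1)F_v,$$
where $F_*$ is a value of $F$ that does not depend on $v$, and $F_v$ is an average of values of $F$. If $\pi_1=1$, (5) is immediate. Otherwise, put $\underline F=\min\{F_*,F_{v'}\}$, so that $\underline F\le\mathbb E_{v'}h$. By (6), $F_v\le e^\epsilon R\,\underline F$. Hence
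$$\mathbb E_vh-\mathbb E_{v'}h=(1-\pi_1)(F_v-F_{v'})\le q(e^\epsilon R-1)\,\mathbb E_{v'}h.$$
Since $1+q(e^\epsilon R-1)=R$, this proves (5).

**II) Upper bound.** Fix a row $a$ and a test that ignores it. Condition on the masks of the rows sorted before $a$. Making $a$ a donor then changes only the initial donor of the rows sorted after it. By (5), $R^{-1}\le Z_1/Z_0\le R$, and Lemma A.1 gives the guarantee.

**III) Lower bound.** The two datasets share $k$ records $(2,0)$, $\ell$ records $(3,1)$ and $k$ records $(5,0)$. Their differing records are $z_a=(1,1)$ and $z_a'=(4,0)$. Set $\pi=\bar p$ when $x\in\{1,4\}$, and $\pi=p$ elsewhere. Let $f$ count the rows with $x=1$, together with the rows that have $x\in\{2,5\}$ and $y=1$ after imputation.

Let $G$ and $G'$ be the lengths of the initial runs of incomplete rows at $x=2$ and at $x=5$. They are independent, and
$$R_k:=\mathbb Ee^{\epsilon G}=\mathbb Ee^{\epsilon G'}=p\sum_{j<k}(qe^\epsilon)^j+(qe^\epsilon)^k\ \xrightarrow[k\to\infty]{}\ R.$$
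With probability $1-q^\ell$, there is a donor at $x=3$. On that event,
$$f(\mathbf U)=1+\mathbf 1\{a\in D\}\,G+G',\qquad f(\mathbf U')=\mathbf 1\{a\notin D\}\,G'.$$
Since $f\le2k+1$, the ratio in Lemma A.2 converges as $\ell\to\infty$ to
$$e^\epsilon\,\frac{(1-\bar p+\bar pR_k)R_k}{\bar p+(1-\bar p)R_k}=e^{\Psi(R_k)}.$$
Letting $k\to\infty$ concludes the proof. ∎

### B.2 Proof of Proposition 3.2

Take $\pi\equiv p$. Let all rows of $\mathbf z'$ have $y=0$, and obtain $\mathbf z$ by setting $y_a=1$. Let $f$ count the rows with $y=1$. Then $f(\mathbf U')=0$. With probability $pq^{n-1}$, row $a$ is the only donor, in which case $f(\mathbf U)=n$. Apply Lemma A.2. ∎

## C Proofs of Section 4

For a fixed dataset, the jitter almost surely removes all ties between distances from a common point. In the upper bounds, we condition on such a jitter and integrate over it at the end.

### C.1 Counting the rows affected by new donors

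Fix one matching map, with points $x_i$. Let $W$ and $B\neq\emptyset$ be disjoint sets of rows. For $i\in W$, define
$$S_i=\{i\}\cup\Big\{j\in W:\ \|x_i-x_j\|<\min_{\ell\in B}\|x_i-x_\ell\|\Big\}.$$
Set
$$N_{W,B}=\#\{i\in W:\ S_i\cap D=\emptyset\},\qquad N_{W,\emptyset}=0.$$
This count depends only on $D\cap W$. A row of $W$ that is not counted is either complete, or has a donor in $W$ closer than all of $B$. Thus $N_{W,B}$ bounds the number of rows of $W$ using this map whose imputation changes when the donor set grows from $D\cap W$ to $(D\cap W)\cup B$.

Call a random set $D$ *$\theta$-covering on $W$* if
$$\mathbb P[D\cap S=\emptyset]\le\theta^{|S|}\qquad\text{for all }S\subseteq W.$$
No independence is required. Under Assumption 2.1, the donor set is $q$-covering.

**Lemma C.1.** *Suppose that $D$ is $\theta$-covering on $W$, $s\ge0$ and $\theta e^s<1$. Then*
$$\mathbb Ee^{sN_{W,B}}\le\Big(\frac{1-\theta}{1-\theta e^s}\Big)^{\kappa|B|}.$$

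*Proof.* We may assume that $B\ne\emptyset$. We have
$$e^{sN_{W,B}}=\sum_{T\subseteq W}(e^s-1)^{|T|}\,\mathbf 1\Big\{D\cap\bigcup_{i\in T}S_i=\emptyset\Big\}.$$
All coefficients are nonnegative. It therefore suffices to treat the case where each row is a donor independently with probability $1-\theta$.

Partition $W$ into classes $W_\ell$, $\ell\in B$, according to the nearest point of $B$. Scan $W_\ell$ by increasing distance from $x_\ell$. Call $i\in W_\ell$ *exposed* if no earlier donor $j\in W_\ell$ satisfies $\|x_i-x_j\|<\|x_i-x_\ell\|$. Every row counted by $N_{W,B}$ is an exposed non-donor.

If $i$ is exposed and $j$ is an earlier donor in its class, the absence of ties gives
$$\|x_i-x_j\|>\|x_i-x_\ell\|\ge\|x_j-x_\ell\|.$$
Apply Definition 4.1 to the vectors $x_i-x_\ell$. Once $\kappa$ exposed donors have been found, no later row of the class can be exposed.

Whether a row is exposed depends only on earlier rows. We may thus draw the statuses of successive exposed rows from an i.i.d. sequence of coins with success probability $1-\theta$. The number of exposed non-donors in the class is at most the number of failures before the $\kappa$-th success. The latter has moment generating function $\big((1-\theta)/(1-\theta e^s)\big)^\kappa$. The scans of the $|B|$ classes are independent, which proves the lemma. ∎

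**Remark C.2.** Let $K=1$, and let $N$ be the count for $B=\{a\}$ and $W=[n]\setminus\{a\}$. Taking $\theta=q$ gives (2). Taking also $e^s=q^{-1/2}$ gives $\mathbb P[N\ge k]\le2^\kappa q^{k/2}$.

Now give two neighbors the same jitter, and the same masks outside $a$. Their imputed versions differ in at most $1+N+N'$ rows, where $N'$ is the count for the second dataset. For every $\epsilon$-DP algorithm and every $k\ge1$, the pipeline is therefore $\big((2k+1)\epsilon,\ 2^{\kappa+1}q^{k/2}\big)$-DP.

### C.2 Proof of Theorem 4.2

> *Sketch of proof.* Observing an output reweights the law of the masks by an $\epsilon$-test. If the reweighted donor set is $\theta$-covering, Lemma C.1 shows that new donors affect few rows. The test then has little power to discourage them, which improves the covering bound. We introduce the weight continuously, so that the covering property is never lost.

**I) Choice of constants.** Set
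$$H=1+2\xi,\qquad\theta=qe^\epsilon(q+pH)=qe^\epsilon(1+2p\xi).$$
Since $\kappa\ge2$, we have $q(e^\epsilon-1)\le p\xi/2$, and so $qe^\epsilon\le q+p\xi/2<1$. It follows that $1-\theta\ge p(1-5\xi/2)\ge3p/4$.

Put $\gamma=\theta(e^{K\epsilon}-1)/(1-\theta)$. Using $\xi\le1/10$,
$$\kappa\gamma\le\tfrac43\,\xi(1+2\xi)\le\tfrac85\,\xi\le\frac{2\xi}{1+2\xi}.$$
In particular $\gamma<1$, which means that $\theta e^{K\epsilon}<1$. Moreover,
$$\Big(\frac{1-\theta}{1-\theta e^{K\epsilon}}\Big)^\kappa=(1-\gamma)^{-\kappa}\le\frac1{1-\kappa\gamma}\le H.$$

Let $\bar N_{W,B}$ be the sum of the counts $N_{W,B}$ over the $K$ maps. Hölder's inequality and Lemma C.1 with $s=K\epsilon$ show that
$$D\text{ is }\theta\text{-covering on }W\quad\Longrightarrow\quad\mathbb Ee^{\epsilon\bar N_{W,B}}\le H^{|B|}.\tag{7}$$

**II) The reweighted masks.** Fix a dataset, a row $a$, and an $\epsilon$-test $h$ that ignores it. Let $V=[n]\setminus\{a\}$, which we may assume nonempty. Let $P$ be the product law of the masks $m=(m_i)_{i\in V}$. Let $w(m)>0$ be the value of $h$ on the imputed dataset when $a$ is barred from donating. For $t\in[0,1]$, define
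$$\mu_t(m)=\frac{w(m)^tP(m)}{\mathbb E_Pw^t},\qquad\Theta(t)=\max_{\emptyset\ne A\subseteq V}\mu_t[D\cap A=\emptyset]^{1/|A|}.$$
There are finitely many masks, so $\Theta$ is continuous. Also, $\Theta(0)\le q<\theta$.

**III) The covering bound improves itself.** We claim that
$$\Theta(t)\le\theta\quad\Longrightarrow\quad\Theta(t)\le e^{-(1-t)\epsilon}\,\theta.\tag{8}$$
Fix a nonempty $A\subseteq V$. Write $W=V\setminus A$ and $\pi_j=\pi(z_j)$. If some $j\in A$ has $\pi_j=1$, then $\mu_t[D\cap A=\emptyset]=0$, so we may exclude this case.

Condition on the masks $m_W$. Let $w_*$ be the largest value of $w(m_A,m_W)^t$ over the possible configurations $m_A$ that contain no donor. Replace a maximizing configuration by any other possible $m_A$, with donor set $B\subseteq A$. This changes at most $|A|+\bar N_{W,B}$ imputed rows of $V$. Since $t\le1$,
$$w(m_A,m_W)^t\ge w_*\,e^{-t\epsilon|A|}\,e^{-\epsilon\bar N_{W,B}}.$$

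Let $\mathbb E_B$ denote the expectation when each $j\in A$ belongs to $B$ independently with probability $\pi_j$. By independence under $P$, and then by Jensen's inequality,
$$\mu_t[D\cap A=\emptyset\mid m_W]\le\frac{w_*\prod_{j\in A}(1-\pi_j)}{w_*\,e^{-t\epsilon|A|}\,\mathbb E_Be^{-\epsilon\bar N_{W,B}}}\le e^{t\epsilon|A|}\Big(\prod_{j\in A}(1-\pi_j)\Big)\,\mathbb E_Be^{\epsilon\bar N_{W,B}}.$$

We now average over $m_W$ under $\mu_t$. The hypothesis $\Theta(t)\le\theta$ says that $D$ is $\theta$-covering under $\mu_t$, so (7) applies to each fixed $B$. Since $\mathbb E_BH^{|B|}=\prod_{j\in A}(1-\pi_j+\pi_jH)$, we get
$$\mu_t[D\cap A=\emptyset]\le\prod_{j\in A}e^{t\epsilon}(1-\pi_j)(1-\pi_j+\pi_jH).$$
The function $u\mapsto(1-u)(1-u+uH)$ has derivative $H-2-2u(H-1)\le0$ on $[0,1]$. Each factor is therefore at most $e^{t\epsilon}q(q+pH)=e^{-(1-t)\epsilon}\theta$. This proves (8).

**IV) Conclusion.** By (8), $\Theta(t)\ne\theta$ for all $t<1$. Continuity and $\Theta(0)<\theta$ then give $\Theta(1)\le\theta$.

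Making $a$ a donor changes at most $\bar N=\bar N_{V,\{a\}}$ other rows. Hence
$$\mathbb E_{\mu_1}e^{-\epsilon\bar N}\le\frac{Z_1}{Z_0}\le\mathbb E_{\mu_1}e^{\epsilon\bar N}.$$
The right side is at most $H$ by (7). The left side is then at least $1/H$ by Jensen's inequality. Lemma A.1 concludes the proof, since $\Psi(H)\le\epsilon+4\bar p\xi$. ∎

### C.3 Proof of Proposition 4.3

Take sites $v_1,\dots,v_\kappa$ as in Definition 4.1. They are necessarily nonzero. Place $r$ records with $y=0$ at each site. Let $z_a=(0,1)$ and $z_a'=(v_1,0)$. Set $\pi=\bar p$ at $x=0$, and $\pi=p$ elsewhere. Let $f$ count the rows with $x=0$ or $y=1$, so that $f(\mathbf U')=0$.

Each site is closer to the origin than to any other site. Under $\mathbf z$, if $a$ is a donor, every row at an empty site therefore receives the value $1$. Thus $\mathbb Ef(\mathbf U)\ge1+\bar p\kappa rQ$. The result follows from Jensen's inequality, Lemma A.2 and (4). ∎

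### C.4 A geometric construction

**Definition C.3.** A *$b$-tree* consists of a root, $b$ children called *middle vertices*, and $b$ leaves below each child. Its vertices are distinct nonzero points of $\mathbb R^d$ that satisfy two conditions.

- **(T1)** Every non-root vertex is strictly closer to its parent than to the origin or to any other vertex.
- **(T2)** The root is $(\eta,0,\dots,0)$ for some $\eta>0$, and every leaf has a negative first coordinate.

**Lemma C.4.** *For either norm in Theorem 4.4 and all large $d$, there is a $b$-tree with $b=\Theta(\beta^d)$.*

*Proof.* Write $\nu=d-1$, and split $\mathbb R^d=\mathbb R\times\mathbb R^\nu$.

**I) Maximum norm.** Take the root $(\frac12,0)$ and the middle vertices $(\frac{21}2,10u)$, for $u\in\{-1,1\}^\nu$. The leaves below $u$ are the points $(-\frac12,c_1u_1,\dots,c_\nu u_\nu)$, where $c\in\{6,18\}^\nu$ and $c\ne(6,\dots,6)$.

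A middle vertex is at distance $10$ from the root, $10.5$ from the origin, and at least $11$ from every other vertex. A leaf is at distance $11$ from its parent. It is at distance at least $12$ from other leaves, at least $16$ from other middle vertices, and $18$ from the root and the origin. Deleting one branch gives a $b$-tree with $b=2^\nu-1$.

**II) Euclidean norm: three probability bounds.** Let $P_k$ be the probability that a sum of $k$ independent uniform unit vectors of $\mathbb R^\nu$ has norm at most $1$.

The probability $P_2$ is the measure of a cap $\{u:\langle u,v\rangle\ge1/2\}$, with $\|v\|=1$. This cap and the origin lie in the ball of radius $\sqrt3/2$ about $v/2$, and hence so does the cone they span inside the unit ball. Comparing volumes gives $P_2\le(3/4)^{\nu/2}$.

For $k\in\{3,4\}$, multiply the unit vectors by independent radii so that they become $\mathcal N(0,\mathrm{Id}/\nu)$. For large $\nu$, with probability at least $1/2$, all radii lie within $0.005$ of $1$. The sum then moves by at most $0.02$. Hence
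$$P_k\le2\,\mathbb P[\chi_\nu^2\le1.02^2\,\nu/k].$$
The Chernoff bound $\mathbb P[\chi^2_\nu\le\alpha\nu]\le(\alpha e^{1-\alpha})^{\nu/2}$, valid for $\alpha<1$, gives
$$P_3\le2(0.67)^{\nu/2},\qquad P_4\le2(0.55)^{\nu/2}.$$
Let $M=\lfloor(4/3)^{\nu/2}/20\rfloor$. Then $MP_2\le1/20$. Also $MP_3+M^2P_4\to0$, because $0.67<3/4$ and $0.55<9/16$.

**III) Euclidean norm: pruning a random tree.** Embed the complete $M$-ary tree of depth two in $\mathbb R^\nu$, with its root at $0$ and independent uniform unit vectors as edges. Call a middle vertex *bad* if it is within distance $1$ of another middle vertex. Call a leaf *bad* if it is within distance $1$ of a vertex other than itself and its parent.

A middle vertex is bad with probability at most $1/20$. A leaf is bad with probability at most $MP_2+MP_3+M^2P_4\le1/10$. Discard a branch if its middle vertex is bad, or if more than half of its leaves are. By Markov's inequality, this has probability at most $1/20+1/5=1/4$.

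Some realization therefore keeps at least half of the branches. It contains a complete $b$-ary subtree of depth two, with $b=\lceil M/2\rceil$, that has no bad vertex. Its edges have length $1$. Its nonadjacent vertices are at distance at least $1+\tau$, for some $\tau>0$.

Choose $\eta>0$ with $\sqrt{1+4\eta^2}<1+\tau$. Give first coordinate $\eta$ to the root and the middle vertices, and $-\eta$ to the leaves. A middle vertex is now at distance $1$ from the root, and farther from the origin and all other vertices. A leaf is at distance $\sqrt{1+4\eta^2}$ from its parent, and at least $1+\tau$ from the origin and all other vertices. So (T1) and (T2) hold. ∎

### C.5 Proof of Theorem 4.4

Take $\pi\equiv p$ and a $b$-tree $\mathcal T$ from Lemma C.4. With $r$ and $Q$ as in Appendix A.2, set
$$s=\frac{6\ln b}{Qb},\qquad\epsilon_0=\frac sr.$$
For $d\ge d_0(p)$, we have $b\ge2$ and $s\le1$. By (4),
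$$\epsilon_0\le12e\,\frac pq\,\frac{\ln b}b\le C\,\frac pq\,d\,\beta^{-d}.$$
By monotonicity, it suffices to prove that the loss is linear at $\epsilon_0$.

**I) The datasets.** Let $T=\lfloor(n-1)/(r(1+b+b^2))\rfloor$. Use as sites the vertices of the dilated trees $\lambda\mathcal T,\dots,\lambda^T\mathcal T$.

Rescale any one copy back to $\mathcal T$. As $\lambda\to\infty$, the smaller copies tend to the origin and the larger ones tend to infinity. For large $\lambda$, (T1) therefore holds with "any other vertex" ranging over all copies. By (T2), in either norm, every root is strictly closer to the origin than to any leaf of any copy.

Place $r$ records at each site, with $y=2$ at roots, $y=3$ at middle vertices, and $y=0$ at leaves. The differing records are $z_a=(0,1)$ and $z_a'=(0,0)$. Put any remaining rows, with $y=0$, at a point so distant that it affects none of the preceding comparisons.

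**II) The query.** Let $f$ count the following imputed rows:

- rows at a root with $y=1$;
- rows at a middle vertex with $y\ne2$;
- rows at a leaf with $y\ne3$.

Let $n_0$ be the total number of rows at middle vertices and leaves.

**III) Lower bound under $\mathbf z$.** With probability $pQ^{(b+1)T}$, row $a$ is a donor and all roots and middle vertices are empty. The values $2$ and $3$ then appear nowhere, and every root row copies row $a$. Thus $f=n_0+rT$ on this event, and
$$\mathbb Ee^{\epsilon_0f(\mathbf U)}\ge p\,e^{\epsilon_0n_0}\,(Q^{b+1}e^s)^T.\tag{9}$$

**IV) Upper bound under $\mathbf z'$.** The value $1$ never appears, so no root row is counted. Let $Y_t$ be the number of non-root sites of copy $t$ that are empty while their parent is not. By (T1), the $r$ rows of such a site copy the value of the parent, and are not counted. Hence $f\le n_0-r\sum_tY_t$. The variables $Y_t$ are i.i.d., so
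$$\mathbb Ee^{\epsilon_0f(\mathbf U')}\le e^{\epsilon_0n_0}\,\omega^T,\qquad\text{where }\omega=\mathbb Ee^{-sY_1}.\tag{10}$$

In the computation of $\omega$, the leaves below an empty middle vertex contribute a factor $1$. Those below a nonempty one contribute
$$\sigma=(1-Q+Qe^{-s})^b\le e^{-bQs/2}=b^{-3},$$
where we used $1-e^{-s}\ge s/2$. Conditioning on whether the root is empty gives
$$\omega=Q\big(Q+(1-Q)\sigma\big)^b+(1-Q)\big(Qe^{-s}+(1-Q)\sigma\big)^b.$$
Since $e^s\le e$ and $e^{-sb}\le b^{-6}$, we obtain
$$\frac{\omega}{Q^{b+1}}\le\Big(1+\frac{e^{-sb}}Q\Big)\Big(1+\frac{e\sigma}Q\Big)^b\le\exp\Big(\frac{b^{-6}+e\,b^{-2}}Q\Big)\le\exp\Big(\frac4{Qb^2}\Big)\le e^{s/2}.\tag{11}$$
The last step uses $3b\ln b\ge4$.

**V) Conclusion.** Combining (9), (10) and (11) with Lemma A.2 yields
$$L_n(I_{\rm nn},\epsilon_0)\ge\ln p+\frac s2\Big\lfloor\frac{n-1}{r(1+b+b^2)}\Big\rfloor.$$
The quantities $s$, $r$ and $b$ do not depend on $n$, so the loss grows linearly. ∎
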